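# An Infeasible Interior-Point Method with an Optimal Dimension-Free Bound for Linear Optimization with Bounded Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infeasible interior-point methods for linear optimization are usually analyzed under the assumption that some optimal solution satisfies $\|x^*+s^*\|_\infty\le\zeta$ for a known $\zeta$. Under this assumption, we give a deterministic method that solves fewer than $21/\sqrt\epsilon$ Newton systems, whatever the size of the problem. With $n$ variables, its output satisfies the equality constraints, has duality gap at most $\epsilon n\zeta^2$, and violates the sign constraints by at most $\epsilon n\zeta$ in total. We prove that this dimension-free bound is optimal up to a constant factor among methods that access the constraint matrix only through Newton systems. The lower bound allows randomization, arbitrary positive diagonal scalings and arbitrary right-hand sides, and hence every kernel function. The upper bound extends to semidefinite optimization.

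*2020 Mathematics Subject Classification.* 90C51, 90C05, 90C60.

*Key words and phrases.* Linear optimization, infeasible interior-point method, dimension-free complexity, oracle lower bound.

## 1. Introduction

We study the linear optimization (LO) problem
$$\min\{c^Tx: Ax=b,\ x\ge0\}\tag{1.1}$$
together with its dual
$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.2}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$.

Since Karmarkar's work [8] in 1984, interior-point methods (IPMs) have been compared by the number of Newton systems they solve. In 1994, Ye, Todd and Mizuno [19] obtained a bound of order $\sqrt n\log(n/\epsilon)$ without a feasible starting point. Lee and Sidford [12] later replaced $\sqrt n$ by $\sqrt m$, up to logarithmic factors. In 2006, Roos [17] introduced a full-Newton step infeasible IPM (IIPM) with bound $\mathcal O(n\log(n/\epsilon))$, assuming $\|x^*+s^*\|_\infty\le\zeta$. In 2024, Lee and Cho [11] obtained the same bound for a whole class of kernel functions. All these bounds grow with the dimension. Splitting methods [14] have bounds that do not, but their standard rate is $\mathcal O(1/\epsilon)$ [6].

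A kernel function changes only the right-hand side of the Newton system. The unified analysis in [11] therefore suggests a question: under the same assumption, what can be achieved by the best choice of right-hand sides and scalings?

We answer this question for bounds that do not depend on the dimension. Accuracy is measured by the average gap and the average sign violation per variable, relative to $\zeta$ (Definition 2.1).

- Fewer than $21/\sqrt\epsilon$ Newton systems suffice, with only $\lceil\log_4(26/\epsilon)\rceil$ different matrices (Theorem 6.1).
- If $\epsilon\le(54T)^{-2}$, then $T$ Newton systems do not suffice in sufficiently high dimension. This holds for every method, possibly randomized, that has no other access to $A$ (Theorem 6.2).

The upper bound improves quadratically on the splitting rate, and it is $o(\sqrt n)$ whenever $\epsilon n\to\infty$. It does not improve on path following at high accuracy, for example at $\epsilon=n^{-2}$. The lower bound gives no explicit estimate of the dimension required.

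Our inner iteration is Peaceman–Rachford splitting [14], analyzed by the usual averaging argument [6]. Lin, Ma, Ye and Zhang [13] applied splitting to barrier subproblems. Jiang, Kyng and Zöcklein [7] use essentially the same fixed-point map, with one matrix per barrier update. Rescaling between the stages of a homotopy also appears in [2]. The new ingredient is to scale by the *square root* of the usual ratio $s/x$.

Earlier lower bounds for IPMs, such as [1, 18], restrict the directions or the trajectory. Ours uses a chain of hidden vectors, in the tradition of [16] and of the matrix–vector bounds in [4, 10]. The additional difficulty is that an exact Newton direction depends on the whole matrix.

Section 2 describes the method and Section 3 its scaling. Section 4 collects technical lemmas, and Section 5 constructs the hard problems. The complexity theorems are proved in Section 6, and Section 7 concludes.

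Products, quotients, roots and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $x_\pm:=\max\{\pm x,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The orthogonal projector onto a subspace $\mathcal Y$ is $P_{\mathcal Y}$, and $\omega(\mathcal Y,\mathcal W):=\|P_{\mathcal Y}P_{\mathcal W}\|$.

## 2. Infeasible interior-point method

As in [11, 17], we are given $\zeta>0$ such that some optimal solution $(x^*,y^*,s^*)$ satisfies
$$\|x^*+s^*\|_\infty\le\zeta.\tag{2.1}$$
A *Newton system* is a system
$$A\Delta x=r_1,\qquad A^T\Delta y+\Delta s=r_2,\qquad D\Delta x+\Delta s=r_3,\tag{2.2}$$
where $D$ is a positive diagonal matrix. In [11], $D=\operatorname{diag}(s/x)$ and the kernel function determines $r_3$.

**Definition 2.1.** A triple $(x,y,s)$ is an *$\epsilon$-solution* if $Ax=b$, $A^Ty+s=c$, and
$$x^Ts\le\epsilon n\zeta^2,\qquad \|x_-\|_1+\|s_-\|_1\le\epsilon n\zeta.$$

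For such a triple, $c^Tx-c^Tx^*=x^Ts^*$ and $b^Ty^*-b^Ty=s^Tx^*$. These two numbers sum to $x^Ts$, and each is at least $-\epsilon n\zeta^2$. Both objective values are therefore within $2\epsilon n\zeta^2$ of the optimal value.

**Definition 2.2.** A *black-box method* receives $m,n,b,c,\zeta,\epsilon$. It obtains information on $A$ only by choosing $(D,r_1,r_2,r_3)$ and receiving the exact solution of (2.2). Its choices and its output may be any measurable functions of the earlier answers and its own random numbers.

Our method alternates two steps, for a fixed vector $d>0$ and a fixed $\mu>0$. Given $z\in\mathbb R^n$, the *centering step* forms
$$x=\frac{\sqrt{z^2+4\mu e}+z}{2\sqrt d},\qquad s=\frac{\sqrt d\,\bigl(\sqrt{z^2+4\mu e}-z\bigr)}2.\tag{2.3}$$
This pair is positive and satisfies $xs=\mu e$. The *feasibility step* solves the Newton system
$$A\bar x=b,\qquad A^T\bar y+\bar s=c,\qquad d\bar x+\bar s=dx+s.\tag{2.4}$$
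Neither step needs a line search.

**Algorithm 1.** Dimension-free IIPM for LO

> **inputs:** $\epsilon\in(0,1]$ and $\zeta>0$
>
> **initialize:** $x^0=s^0=\zeta e$, $\mu_0=\zeta^2$, $K=\lceil\log_4(26/\epsilon)\rceil$
>
> **for** $k=1,\dots,K$:
>
> 1. Set $\mu=\mu_k=\mu_{k-1}/4$, $d=\sqrt{s^{k-1}/x^{k-1}}$ and $z=0$.
> 2. Repeat $2^k$ times: compute $(x,s)$ by (2.3), solve (2.4), and set $z\leftarrow\sqrt d\,\bar x-\bar s/\sqrt d$.
> 3. Let $(x^k,s^k)$ be the average of these pairs $(x,s)$, and $(\bar x^k,\bar y^k,\bar s^k)$ the average of these triples $(\bar x,\bar y,\bar s)$.
>
> **output:** the average of the triples $(\bar x^k,\bar y^k,\bar s^k)$ with weights proportional to $8^k$

## 3. New scaling

We measure progress by the linear function
$$\Gamma(x,s):=x^Ts^*+s^Tx^*.$$
The cost of an outer iteration depends on the distance from $z=0$ to the scaled optimal solution. The next lemma shows that the square-root scaling lets $\Gamma$ control this distance.

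**Lemma 3.1.** *Let $x,s>0$, $xs\ge\mu e$, $d=\sqrt{s/x}$ and $z^*=\sqrt d\,x^*-s^*/\sqrt d$. Then*
$$d\le\frac s{\sqrt\mu},\qquad \frac ed\le\frac x{\sqrt\mu},\qquad \|z^*\|^2\le\frac{\zeta\,\Gamma(x,s)}{\sqrt\mu}.$$

*Proof.* The first two bounds follow from $d=s/\sqrt{xs}$ and $e/d=x/\sqrt{xs}$. By $x^*s^*=0$ and (2.1),
$$\|z^*\|^2=\sum_i\Bigl(d_i(x_i^*)^2+\frac{(s_i^*)^2}{d_i}\Bigr)\le\zeta\sum_i\Bigl(d_ix_i^*+\frac{s_i^*}{d_i}\Bigr).$$
Substituting the first two bounds gives the third. ∎

With the classical choice $d=s/x$, the same computation produces the squares $(s_ix_i^*)^2$. Their sum can be dominated by a few coordinates, and the dimension then enters the bound.

## 4. Technical lemmas

The first lemma describes one outer iteration. It is all that Theorem 6.1 needs.

**Lemma 4.1.** *For $k=1,\dots,K$ the following hold.*

1. *$x^ks^k\ge\mu_ke$ and $\Gamma(x^k,s^k)\le2n\mu_k$.*
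2. *$(\bar x^k)^T\bar s^k\le n\mu_k$.*
3. *There is $q^k\ge0$ with $e^Tq^k\le6n\mu_k/\zeta$ such that*
$$\bar x^k\ge x^k-\tfrac18x^{k-1}-q^k,\qquad \bar s^k\ge s^k-\tfrac18s^{k-1}-q^k.$$

*Proof.* Statement 1 holds for $k=0$ by (2.1). Assume it for $k-1$. Put $T=2^k$ and $\mu=\mu_k$, so that $T\sqrt{\mu_{k-1}}=2\zeta$. Lemma 3.1 gives
$$\|z^*\|^2\le2n\zeta\sqrt{\mu_{k-1}}=4Tn\mu.\tag{4.1}$$

To any pair $(x,s)$ associate $h=\sqrt d\,x+s/\sqrt d$ and $z=\sqrt d\,x-s/\sqrt d$. Then
$$4x^Ts=\|h\|^2-\|z\|^2.\tag{4.2}$$
Let $z_0=0,z_1,\dots,z_T$ be the successive values of $z$ in the algorithm. The centered pair $(x_t,s_t)$ has coordinates $(h_t,z_t)$. The following pair $(\bar x_t,\bar s_t)$ has coordinates $(h_t,z_{t+1})$. Moreover,
$$(\bar x_t-x^*)^T(\bar s_t-s^*)=0,\qquad (x_t-x^*)^T(s_t-s^*)=n\mu-\Gamma(x_t,s_t).$$
Applying (4.2) to both differences gives
$$\|z_{t+1}-z^*\|^2=\|z_t-z^*\|^2+4n\mu-4\Gamma(x_t,s_t).$$
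Summing over $t$ and using (4.1), we obtain
$$4T\,\Gamma(x^k,s^k)+\|z_T-z^*\|^2\le8Tn\mu.$$
Hence $\Gamma(x^k,s^k)\le2n\mu$. Since $\Gamma(x^k,s^k)\ge0$, also
$$\|z_T\|^2\le(2+\sqrt8)^2Tn\mu\le24Tn\mu.\tag{4.3}$$
The Cauchy–Schwarz inequality and $x_ts_t=\mu e$ give $x^ks^k\ge\mu e$. This proves statement 1.

By (4.2), $\bar x_t^T\bar s_t=n\mu+(\|z_t\|^2-\|z_{t+1}\|^2)/4$. This gap equals the linear function $c^T\bar x_t-b^T\bar y_t$, so averaging proves statement 2.

Finally, telescoping gives
$$\bar x^k-x^k=\frac{z_T}{2T\sqrt d},\qquad \bar s^k-s^k=-\frac{\sqrt d\,z_T}{2T}.$$
Apply $|\alpha|\le\beta/8+2\alpha^2/\beta$ componentwise, with $\beta=x^{k-1}$ and $\beta=s^{k-1}$ respectively. By Lemma 3.1, the last term is in both cases at most
$$q^k:=\frac{z_T^2}{2T^2\sqrt{\mu_{k-1}}}=\frac{z_T^2}{4T\zeta}.$$
Now (4.3) proves statement 3. ∎

The other two lemmas are used for the lower bound. From here to the end of Section 5, $n\to\infty$ while all other parameters stay fixed. For random quantities, $o(1)$ means convergence to zero in probability.

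By a *reflection* of a space of even dimension $l$ we mean $R=2P_L-I$ with $\dim L=l/2$. It is *uniform* if $L$ is uniformly distributed. In that case, for a unit vector $y$,
$$Ry=\cos\beta\;y+\sin\beta\;\xi,$$
where $\xi$ is uniform on the unit sphere of $y^\perp$. Independently of $\xi$, the number $\|P_Ly\|^2=(1+\cos\beta)/2$ has the $\mathrm{Beta}(l/4,l/4)$ distribution. The density of $Ry$ relative to the uniform distribution on the sphere is thus
$$\Theta(1)\,(\sin\beta)^{1-l/2}.\tag{4.4}$$

A *probe* is a pair $(B,r)$ with $\|B\|<1$. Its answer is $(a,Ra)$, where $a-BRa=r$. A product $Rr$ is a probe with $B=0$. A *basic query* $(D,r)$ asks for the solution of
$$u\in L,\qquad v\in L^\perp,\qquad v+Du=r.$$
It is also a probe: with $a=u+v$ and $B=(I+D)^{-1}(I-D)$,
$$a-BRa=2(I+D)^{-1}(v+Du).\tag{4.5}$$

The next lemma says that exact answers distort the distribution of a further product only by a polynomial factor.

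**Lemma 4.2.** *Let $R$ be a uniform reflection of $\mathbb R^n$. Make a bounded number of adaptive probes, possibly using random data independent of $R$. Let $E$ be the orthogonal complement of all answer vectors. Then $R$ almost surely restricts to a reflection of $E$. Given the history, the distribution of $Ry$ for a unit vector $y\in E$ is at most $n^{\mathcal O(1)}$ times its distribution under a uniform reflection of $E$.*

*Proof.* We first show that the conditional density of $R|_E$, relative to the uniform distribution, is proportional to
$$\phi(R)=\prod_i\det(I-B_iR),$$
where the product runs over the probes made. This is a formula of Kac–Rice type. Each factor is positive for every orthogonal $R$.

Assume the formula and consider a new probe $(B,r)$. Write $R=R_0+R'$, where $R_0=RP_{E^\perp}$ is known and $R'=RP_E$. Put
$$B'=P_E(I-BR_0)^{-1}B|_E,\qquad r'=P_E(I-BR_0)^{-1}r.$$
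The answer is equivalent to $(a',R'a')$, where $a'=P_Ea$ solves $(I-B'R')a'=r'$. The determinant of this system is a known positive multiple of $\det(I-BR)$, for every orthogonal map $R'$ of $E$. In particular, $I\pm B'$ is invertible.

If $r'=0$, nothing is learned, and we omit the probe. Otherwise $R'a'\ne\pm a'$ almost surely, so the answer reveals one new direction in $L$ and one in $L^\perp$.

Give $r'$ Lebesgue measure for the moment. For fixed $R'$ we have $dr'=\det(I-B'R')\,da'$. Conditioning on $(a',R'a')$, which determines $r'$, thus fixes $R'$ on the plane of these vectors and multiplies the density by this determinant. This proves the formula for almost every $r'$. The answer is continuous in $r'$, and the proposed conditional distribution is weakly continuous in the answer where $R'a'\ne\pm a'$. Dominated convergence extends the formula to every $r'\ne0$.

The relative density of $Ry$ is therefore
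$$\psi(\beta,\xi)=\mathbb E[\phi\mid Ry=\cos\beta\,y+\sin\beta\,\xi]\,/\,\mathbb E\phi,$$
with expectations taken for a uniform reflection of $E$.

Varying $\beta$ changes $R$ only on a fixed plane, linearly in $(\cos\beta,\sin\beta)$. So $\psi$ is a nonnegative trigonometric polynomial of bounded degree in $\beta$. Moving $\xi$ along a great circle replaces $R$ by $QRQ^T$ for a plane rotation $Q$. We have $\det(I-BQRQ^T)=\det(Q-BQR)$, and the varying part of the last matrix has rank at most four. So $\psi$ has bounded degree along great circles too.

By Lagrange interpolation, such a polynomial is everywhere at most $n^{\mathcal O(1)}$ times its integral over $[\pi/2,\pi/2+n^{-1/2}]$. On this interval, the densities of $\beta$ and of the angle between $\xi$ and any fixed $\xi_0$ are bounded below by a positive constant. Using polar coordinates about $\xi_0$, we get
$$\psi(\beta_0,\xi_0)\le n^{\mathcal O(1)}\,\mathbb E_\beta\psi(\beta,\xi_0)\le n^{\mathcal O(1)}\,\mathbb E_{\beta,\xi}\psi=n^{\mathcal O(1)}.\qquad∎$$

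**Lemma 4.3.** *In the setting of Lemma 4.2, the following hold given the history.*

1. *Fix unit vectors $y\in E$ and $y'\in\mathbb R^n$, and a symmetric $B$ with $\|B\|\le1$. Then $(Ry)^Ty'=o(1)$ and $(Ry)^TBRy=\operatorname{tr}B/n+o(1)$.*
2. *For every $\delta>0$ there is $\delta'>0$ with the following property. Let $Y$ be a fixed subspace of dimension at most $(\frac12-\delta)n$. For large $n$, with probability at least $1-4^{-n}$, every unit vector of $E\cap L$ or $E\cap L^\perp$ has distance at least $\delta'$ from $Y$.*

*Proof.* For a uniform reflection, a deviation of fixed size in statement 1 has probability $e^{-\Omega(n)}$, by concentration on the sphere. Lemma 4.2 costs only a polynomial factor.

For statement 2 we may replace $Y$ by $P_EY$. Its unit sphere has a $\delta'$-net with at most $(3/\delta')^{(1/2-\delta)n}$ points. If the statement fails, some net point is within $3\delta'$ of $L$ or $L^\perp$. By the Beta distribution and Lemma 4.2, this has probability at most $n^{\mathcal O(1)}(6\delta')^{(\dim E)/2}$ for each point. For small $\delta'$, the union bound is below $4^{-n}$. ∎

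## 5. A class of hard problems

Fix an integer $N\ge1$, and put
$$\sigma=\frac1{2N},\qquad\gamma=\sqrt{1-\sigma^2},\qquad\lambda=\frac{1-\sigma}\gamma=\frac\gamma{1+\sigma}.$$
Then $\lambda^N\ge\frac12$ and $\gamma^{2N}\ge\frac34$. Let $n$ run through the multiples of $4(2N)^{2N}$.

Give each index a label in $\{\pm1,\dots,\pm(N+1)\}$. Let $S_t$ be the set of indices with label $\pm t$, and let $I_t:=S_{t+1}\cup\dots\cup S_{N+1}$. We require that $|I_t|=\gamma^{2t}n$ for $0\le t\le N$, and that half of the labels in each $S_t$ are positive. Subject to this, the labels are uniformly random. Let $\Sigma$ be the diagonal matrix of their signs.

Let $p_t$ and $f_t$ be the indicator vectors of $S_t$ and $I_t$, normalized to unit length. Thus $f_N=p_{N+1}$ and $f_{t-1}=\sigma p_t+\gamma f_t$ for $1\le t\le N$. Define
$$w_t:=\Sigma p_t,\qquad g_0:=-f_0,\qquad g_t:=\gamma p_t-\sigma f_t\quad(1\le t\le N).$$
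The vectors $g_0,\dots,g_N,w_1,\dots,w_{N+1}$ are orthonormal. For $1\le t\le N$,
$$f_t+g_t=\lambda(f_{t-1}+p_t),\qquad f_t-g_t=\lambda^{-1}(f_{t-1}-p_t).\tag{5.1}$$
Put $\mathcal W_j:=\operatorname{span}\{g_t,w_{t+1}:j\le t\le N\}$.

We now draw a reflection $R$ that nearly maps each $g_t$ to $w_{t+1}$. Let $\rho=n^{-3}$, and start from the uniform distribution. For $t=0,\dots,N$, let $\hat g_t$ and $\hat w_{t+1}$ be the normalized projections of $g_t$ and $w_{t+1}$ onto $\{\hat g_i,R\hat g_i:i<t\}^\perp$. Draw $R\hat g_t$ from its distribution given the earlier draws, conditioned on
$$\|R\hat g_t-\hat w_{t+1}\|\le\rho.\tag{5.2}$$
By (4.4), this event has probability at least $n^{-\mathcal O(1)}\rho^n$ before the conditioning. On the remaining space, $R$ is uniform. By induction,
$$\hat g_t=g_t+\mathcal O(\rho),\qquad R\hat g_t=w_{t+1}+\mathcal O(\rho).\tag{5.3}$$
Given the labels, the density of $R$ depends only on the products $R\hat g_t$. Lemmas 4.2 and 4.3 therefore apply once these products are included in the history.

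Let $m=n/2$, and let the rows of $A$ be a uniformly random orthonormal basis of $L^\perp$, where $R=2P_L-I$. Set
$$b=Ae,\qquad c=e,\qquad\zeta=4N.$$
The equality constraints say that $x-e\in L$ and $s-e\in L^\perp$. Equivalently,
$$x-s=R(x+s-2e).\tag{5.4}$$
They imply $x^Ts=e^T(x+s)-n$.

The first lemma shows that every approximate solution reveals the last vector of the chain.

**Lemma 5.1.** *Let $\epsilon\le1/(320N^2)$. With probability tending to one, every $\epsilon$-solution satisfies $\|x-s\|=\mathcal O(\sqrt n)$ and $w_{N+1}^T(x-s)\ge\sqrt n/5$.*

*Proof.* We have $\|x\|_1+\|s\|_1=n+x^Ts+2\|x_-\|_1+2\|s_-\|_1=\mathcal O(n)$. The vectors $\hat g_t,R\hat g_t$ are nearly orthonormal and have entries $\mathcal O(n^{-1/2})$. So the projection of $x-e$ onto their span has norm $\mathcal O(\sqrt n)$.

The remainder $u\in L$ satisfies $\|u\|_1=\mathcal O(n)$. Deleting its $n/4$ largest entries in absolute value leaves a vector of norm $\mathcal O(\sqrt n)$. Apply Lemma 4.3(2) to all coordinate subspaces of dimension $n/4$, of which there are at most $2^n$. This gives $\|u\|=\mathcal O(\sqrt n)$. Hence $\|x\|=\mathcal O(\sqrt n)$, and likewise $\|s\|=\mathcal O(\sqrt n)$.

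Define
$$\begin{aligned}\sqrt n\,G_t&:=f_t^T(x+s)+w_{t+1}^T(x-s),\\ \sqrt n\,H_t&:=f_t^T(x+s)-w_{t+1}^T(x-s),\\ \sqrt n\,C_t&:=p_t^T(x+s)-w_t^T(x-s).\end{aligned}$$
By (5.1), (5.3) and (5.4), up to errors $o(1)$ we have $G_0=2$, $H_0=2x^Ts/n\le32N^2\epsilon$, and
$$G_t=\lambda(G_{t-1}+C_t),\qquad H_t=\lambda^{-1}(H_{t-1}-C_t)\qquad(1\le t\le N).\tag{5.5}$$
The number $C_t$ is $2/\sqrt{n|S_t|}$ times a sum of entries of $x$ and $s$ indexed by $S_t$. Therefore
$$\sum_{t=1}^N(C_t)_-\le\frac{2\epsilon n\zeta}{n\sigma\gamma^N}\le32N^2\epsilon.$$
It follows that $G_N\ge1-32N^2\epsilon-o(1)$ and $H_N\le128N^2\epsilon+o(1)$. Hence $G_N-H_N\ge\frac12-o(1)$, which proves the claim. ∎

We next check that these problems belong to our class.

**Lemma 5.2.** *Assumption (2.1) holds with probability tending to one.*

*Proof.* By (5.3), a rotation $I+\mathcal O(\rho)$ carries the span of the vectors $\hat g_t,R\hat g_t$ onto $\mathcal W_0$. Thus $R=R^\circ+\mathcal O(\rho)$, where $R^\circ$ exchanges $g_t$ and $w_{t+1}$ for all $t$ and is uniform on $\mathcal W_0^\perp$.

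Put $z^\circ=\sqrt n\sum_{t=1}^{N+1}\lambda^{t-1}w_t$. The entries of $\Sigma z^\circ$ lie in $[\frac12,2N]$. Since $\sigma+\gamma\lambda=1$, downward induction gives $f_t^T\Sigma z^\circ=\sqrt n\lambda^t$. Since $\gamma-\sigma\lambda=\lambda$, also $g_t^T\Sigma z^\circ=\sqrt n\lambda^t$ for $t\ge1$. Hence
$$z^\circ=R^\circ(\Sigma z^\circ-2e).$$

We bound the inverse of $I-R^\circ\Sigma$. This map preserves $\operatorname{span}\{w_t\}$, $\operatorname{span}\{p_t\}$ and $\mathcal W_0^\perp$. On the first two spaces its matrix does not depend on $n$.

If $z\in\operatorname{span}\{w_t\}$ is in the kernel, take $x-s=z$ and $x+s=\Sigma z$. Then (5.5) holds exactly, with $C_t=0$, $G_0=0$ and $H_N=0$. So all $G_t$ and $H_t$ vanish, and $z=0$. The kernel is invariant under $\Sigma$, so it also meets $\operatorname{span}\{p_t\}$ trivially.

On $\mathcal W_0^\perp$, the singular values are twice the sines of the principal angles between a fixed and a uniformly random subspace of half dimension. Represent the latter by the columns of a Gaussian matrix $U$ with square blocks $U_1,U_2$, where the first block corresponds to the fixed subspace. The smallest sine is at least $\sigma_{\min}(U_2)/\|U\|$. With probability tending to one, $\|U\|\le n$ and $\sigma_{\min}(U_2)\ge1/n$ [5].

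Thus $\|(I-R\Sigma)^{-1}\|=\mathcal O(n^2)$. The solution of $z=R(\Sigma z-2e)$ then satisfies $\|z-z^\circ\|=\mathcal O(n^{5/2}\rho)=o(1)$. So $0<\Sigma z\le4Ne$. The pair $(z_+,z_-)$ is nonnegative, complementary and satisfies (5.4). It is therefore optimal and satisfies (2.1). ∎

Now consider a procedure that knows $Re$ and makes $N-1$ adaptive basic queries. For $1\le j\le N$, let $\mathcal F_j$ consist of:

- the procedure's random numbers and its first $j-1$ answers;
- the sets $S_1,\dots,S_j$ with their signs;
- the products $R\hat g_0,\dots,R\hat g_{j-1}$.

Let $\mathcal Y_j$ be the span of these answers and of $\hat g_t,R\hat g_t$ for $t<j$. Note that $\mathcal F_j$ determines $\mathcal Y_j$, $\hat g_j$ and the next query.

The following lemma allows us to treat the remaining labels as if they were independent of $\mathcal F_j$.

**Lemma 5.3.** *Suppose that $\omega(\mathcal Y_j,\mathcal W_j)=o(1)$. Let $\mathcal B$ be an event determined by $\mathcal F_j$ and the labels. Suppose that, for uniformly random labels on $I_j$, its probability is $e^{-\Omega(n)}$ uniformly over the values of $\mathcal F_j$. Then the actual probability of $\mathcal B$ tends to zero.*

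*Proof.* Let $\mathbb P_j$ be the distribution obtained by imposing (5.2) only for $t<j$. Under $\mathbb P_j$, the labels on $I_j$ are uniform given $\mathcal F_j$ and $R$. The actual distribution has density at most $n^{\mathcal O(1)}\rho^{-(N+1-j)n}$ relative to $\mathbb P_j$. It is supported where (5.2) holds for all $t\ge j$.

Fix a small $\eta>0$. Under $\mathbb P_j$, condition on $\mathcal F_j$ and on labels with $\omega(\mathcal Y_j,\mathcal W_j)\le\eta$. Reveal $R\hat g_j,\dots,R\hat g_N$ in order. As long as (5.2) has held, the projections of $\hat g_t$ and $\hat w_{t+1}$ onto the revealed space have norm $\mathcal O(\eta)$.

Let $y$ be the normalized remaining part of $\hat g_t$. Then (5.2) confines $Ry$ to a ball of radius $(1+\mathcal O(\eta))\rho$, on which $y^TRy=\mathcal O(\eta)$. By (4.4) and Lemma 4.2, this has probability at most $n^{\mathcal O(1)}e^{\mathcal O(\eta n)}\rho^n$. Multiplying these bounds gives
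$$\mathbb P\bigl(\mathcal B,\ \omega(\mathcal Y_j,\mathcal W_j)\le\eta\bigr)\le n^{\mathcal O(1)}e^{\mathcal O(\eta n)}\,\mathbb P_j(\mathcal B).$$
For small $\eta$, the right-hand side tends to zero. ∎

The vector $g_{j+1}$ depends on the absolute values of the entries of $w_{j+1}$. The next lemma shows that fixed diagonal operations cannot recover it.

**Lemma 5.4.** *Let $j<N$, $\eta>0$ and $P=P_{\mathcal W_{j+1}}$, and let the labels on $I_j$ be uniformly random. Each of the following fails with probability $e^{-\Omega(n)}$, uniformly in the fixed data.*

1. *Fix a subspace $\mathcal A\subset\mathbb R^n\times\mathbb R^n$ of bounded dimension. Then $\|P\kappa\|\le\eta\|\kappa\|$ for all $\kappa=\alpha+\sqrt n\,\beta w$ with $(\alpha,\beta)\in\mathcal A$ and $\|w-w_{j+1}\|\le1/n$.*
2. *Fix a diagonal $M$ with $\|M\|\le1$, and let $\overline M$ be the mean of its diagonal over $I_j$. Then $\|PMP-\overline MP\|\le\eta$.*

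*Proof.* We may take the labels independent, with the prescribed frequencies as probabilities. Conditioning on the exact counts costs only a factor $n^{\mathcal O(1)}$.

Each basis vector $\psi\in\{g_t,w_{t+1}:t>j\}$ is supported on $I_j$, and $\sqrt n\,\psi_i$ is a bounded function of the label of $i$. Statement 2 now follows from Hoeffding's inequality. Also, $\psi$ is orthogonal to $f_j$ and $w_{j+1}$, so both $\psi_i$ and $\psi_i(w_{j+1})_i$ have mean zero.

For statement 1, fix a small $\delta>0$. Let $Z\subset I_j$ consist of the $\lceil\delta n\rceil$ indices with the largest $|\alpha_i|+|\beta_i|$. They contribute $\mathcal O(\sqrt\delta)\|\kappa\|$ to $\psi^T\kappa$. If the smallest of these values is zero, there is no other contribution. Otherwise, scale $(\alpha,\beta)$ so that it equals one.

Record the set $Z$, the signs of $\alpha_i,\beta_i$ on $Z$, and their values on $I_j\setminus Z$ rounded to multiples of $\delta$. This record is determined by the position of $(\alpha,\beta)$ relative to $\mathcal O(n^2)$ hyperplanes in $\mathcal A$. So there are only $n^{\mathcal O(1)}$ records, and Hoeffding's inequality can be applied to all of them at once.

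For each $i\in Z$, one of the labels $\pm(j+1)$, determined by the record, forces $|\kappa_i|\ge1$. Hence $\|\kappa\|=\Omega(\sqrt{\delta n})$. On $I_j\setminus Z$, replace $\alpha,\beta$ by their rounded values and $w$ by $w_{j+1}$. This changes $\psi^T\kappa$ by $\mathcal O(\delta\sqrt n)$. The resulting terms have mean zero, and their sum is also $\mathcal O(\delta\sqrt n)$. Altogether $|\psi^T\kappa|=\mathcal O(\sqrt\delta)\|\kappa\|$, with a constant depending only on $N$. ∎

We can now show that each query advances at most one step along the chain.

**Lemma 5.5.** *For $j=1,\dots,N$ we have $\omega(\mathcal Y_j,\mathcal W_j)=o(1)$.*

*Proof.* The case $j=1$ follows from (5.3). Assume the claim for some $j<N$, and let $(D,r)$ be the $j$-th query. Put
$$\mathcal Y:=\mathcal Y_j+\operatorname{span}\{\hat g_j,R\hat g_j\},\qquad\mathcal Z:=\mathcal Y+\operatorname{span}\{\hat g_t,R\hat g_t:t>j\},$$
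and let $P$ project onto $\mathcal W:=\mathcal Z\cap\mathcal Y^\perp$. These spaces are invariant under $R$. By the induction hypothesis, $P=P_{\mathcal W_{j+1}}+o(1)$.

Let $u\in L$ and $v\in L^\perp$ be the projections of the answer onto $\mathcal Y^\perp$. Then $\mathcal Y_{j+1}$ is the orthogonal sum of $\mathcal Y$, $\operatorname{span}\{u\}$ and $\operatorname{span}\{v\}$. It suffices to prove
$$\|Pu\|=o(1)\|u\|,\qquad\|Pv\|=o(1)\|v\|.\tag{5.6}$$
We have
$$\kappa:=v+Du\in\mathcal K:=\operatorname{span}\{r\}+\mathcal Y+D\mathcal Y.$$
For any diagonal $M$ determined by $\mathcal F_j$, the vectors of $M\mathcal K$ have the form in Lemma 5.4(1), with $w=R\hat g_j$. Lemmas 5.3 and 5.4 therefore give
$$\omega(M\mathcal K,\mathcal W)=o(1),\qquad PMP=\overline MP+o(1)\ \text{ if }\|M\|\le1.\tag{5.7}$$
In applying Lemma 4.3 below, the history contains $\mathcal F_j$, the labels and all $R\hat g_t$, but not the $j$-th answer. The revealed space is thus $\mathcal Z$.

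*Step 1: test vectors.* Let $B$ be a diagonal matrix determined by $\mathcal F_j$, with $\|B\|\le1$. Put $\theta=\operatorname{tr}B/n$, assume $|\theta|\le\frac18$, and fix an integer $J$.

Start from a known unit vector $y_1$ orthogonal to the revealed space. For $i=1,\dots,J$, reveal $\chi_i=Ry_i$. Let $y_{i+1}$ be the normalized projection of $B\chi_i$ onto the complement of the enlarged revealed space. If that projection is zero, take any unit vector there.

By Lemma 4.3(1), the $\chi_i$ are orthonormal up to $o(1)$ and have projection $o(1)$ onto any given $M\mathcal K$. Moreover,
$$B\chi_i=\theta\chi_i+\alpha_iy_{i+1}+o(1),\qquad0\le\alpha_i\le1.$$
For any unit vector $a$, put $\xi=a-BRa$. Then, for $i<J$,
$$a^T\chi_i=\xi^T\chi_i+\theta(Ra)^T\chi_i+\alpha_i\,a^T\chi_{i+1}+o(1).$$
Some $i\le J$ has $|a^T\chi_i|\le J^{-1/2}+o(1)$. Consequently, uniformly in $a$,
$$|(Ra)^Ty_1|=|a^T\chi_1|\le J^{-1/2}+J|\theta|+\sum_i|\xi^T\chi_i|+o(1).\tag{5.8}$$

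Let $\psi$ run through an orthonormal basis of $\mathcal W$. By (5.7), $B\psi=\overline B\psi+\alpha y_1+o(1)$, where $y_1\perp\mathcal Z$ is a unit vector and $0\le\alpha\le1$. Apply (5.8) to each such $y_1$ separately, and use $a^T\psi=\xi^T\psi+(Ra)^TB\psi$. We have $\|PRa\|=\|Pa\|$, and $|\overline B|\le\frac12$ because $|I_j|\ge3n/4$. Therefore
$$\|Pa\|=\mathcal O\Bigl(J^{-1/2}+J|\theta|+\sum_\chi|\xi^T\chi|\Bigr)+o(1).\tag{5.9}$$
Here $\chi$ runs through the basis vectors $\psi$ and their test vectors. The constant depends only on $N$.

*Step 2: the larger component.* Multiplying $D,r,v$ by a positive number, we may assume that $B=(I+D)^{-1}(I-D)$ has trace zero. We may exclude $u=v=0$ and normalize so that $\|u\|^2+\|v\|^2=1$.

Take $a=u+v$. By (4.5), $\xi\in(I+D)^{-1}\mathcal K$, and $\|\xi\|\le2$. All the products $\xi^T\chi$ are therefore $o(1)$. Since $J$ is arbitrary, (5.8) and (5.9) give
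$$\|Pu\|+\|Pv\|=o(1),\qquad(u-v)^Ty=o(1).\tag{5.10}$$
The second statement holds for any known unit vector $y$ orthogonal to the revealed space. It remains true after a bounded number of further products.

The argument is symmetric under $(u,v,R,D,\mathcal K)\mapsto(v,u,-R,D^{-1},D^{-1}\mathcal K)$, so assume $\|u\|\le\|v\|$. Then (5.6) holds for $v$. It also holds for $u$ on the event $\|u\|\ge\eta$, for any fixed $\eta>0$.

*Step 3: the smaller component.* Suppose that $\|u\|<\eta$. By (5.10) and $Rv=-v$,
$$|v^Ty|=|v^TRy|\le\eta+o(1)$$
for each $y$ as above. Let $y'$, with $\|y'\|\le1$, be known after $J$ further products. Decompose it along $\mathcal Y$, $\mathcal W$, the $J$ revealed planes and their complement. This gives
$$|v^Ty'|=\mathcal O(J\eta)+o(1).\tag{5.11}$$

Fix $0<\delta\le1/20$. Let $Z$ consist of the $\lceil(\frac12+\delta)n\rceil$ indices with the smallest $D_{ii}$, and put $\tau=\max_{i\in Z}D_{ii}$. Let $\Pi$ project onto the coordinates outside $Z$.

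The vector $v=\kappa-Du$ is within $\tau\|u\|$ of $\mathcal K+\operatorname{range}\Pi$. This space has dimension at most $(\frac12-\frac\delta2)n$. On the other hand, $v-Pv\in\mathcal Z^\perp\cap L^\perp$ has norm at least $\frac12$. Lemma 4.3(2) and (5.10) show that, with probability tending to one,
$$\tau\|u\|\ge\delta'$$
for some $\delta'>0$ depending only on $\delta$.

Apply (5.9) with $a=u/\|u\|$ and $B=I-2\Pi$, so that $\theta=2\delta+o(1)$. Put $M=\tau\Pi D^{-1}$, which has norm at most one. Since $Ra=a$,
$$\xi=2\Pi a=\frac{2M\kappa}{\tau\|u\|}-\frac{2Mv}{\tau\|u\|}.$$
The first term lies in $M\mathcal K$ and has norm at most $2+2/\delta'$. Its product with each $\chi$ is $o(1)$. For the second term, use (5.11) with $y'=M\chi$. We obtain
$$\frac{\|Pu\|}{\|u\|}=\mathcal O\bigl(J^{-1/2}+J\delta+J^2\eta/\delta'\bigr)+o(1).$$
Choosing first $J$ large, then $\delta$ small, and then $\eta$ small proves (5.6). ∎

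## 6. The complexity analysis

We begin with the bound for Algorithm 1.

**Theorem 6.1.** *Assume (2.1) and let $0<\epsilon\le1$. Algorithm 1 returns an $\epsilon$-solution after fewer than $21/\sqrt\epsilon$ Newton systems. They have at most $\lceil\log_4(26/\epsilon)\rceil$ different coefficient matrices.*

*Proof.* Each outer iteration uses one matrix. The number of systems is less than $2^{K+1}\le4\sqrt{26/\epsilon}<21/\sqrt\epsilon$.

The output satisfies the equality constraints. Its weights are $8^{k-K}$ divided by a number at least one, and $\sum_k8^{k-K}\mu_k\le2\mu_K$. By Lemma 4.1(2), its gap is at most $2n\mu_K\le\epsilon n\zeta^2$.

The inequalities of Lemma 4.1(3) telescope to
$$\sum_{k=1}^K8^{k-K}\bar x^k\ge x^K-8^{-K}\zeta e-\sum_{k=1}^K8^{k-K}q^k.$$
Since $x^K>0$, the output satisfies
$$\|x_-\|_1\le8^{-K}n\zeta+12n\mu_K/\zeta\le13\cdot4^{-K}n\zeta\le\epsilon n\zeta/2.$$
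The same estimate holds for $\|s_-\|_1$. ∎

The next theorem shows that no kernel function, diagonal scaling or use of randomness gives a dimension-free bound of smaller order.

**Theorem 6.2.** *Let $T\ge1$ be an integer, $0<\epsilon\le(54T)^{-2}$ and $\delta>0$. There are $n$, $m=n/2$ and $\zeta$ with the following property. For every black-box method solving at most $T$ Newton systems, there is a problem of this size satisfying (2.1) on which the method returns an $\epsilon$-solution with probability less than $\delta$.*

*Proof.* Use the random problems of Section 5 with $N=2T+1\le3T$. Then $\epsilon\le1/(320N^2)$.

We first simulate each Newton system by two basic queries. The map $A^T:\mathbb R^m\to L^\perp$ is a uniformly random isometry, and we sample it only where it is needed.

- To evaluate $A^T$ on a new orthogonal direction, project a Gaussian vector onto $L^\perp$ with one basic query. Then orthogonalize against the earlier images and normalize.
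- To evaluate $A$ on a new orthogonal direction of $L^\perp$, choose a uniformly random unit vector of $\mathbb R^m$ orthogonal to the earlier ones. This needs no query, and it produces $b$ from $Re$.

The solution of (2.2) is
$$\Delta x=A^Tr_1+u,\qquad\Delta s=r_2+v,\qquad\Delta y=-Av,$$
where $(u,v)$ answers the basic query $(D,\ r_3-r_2-DA^Tr_1)$.

Thus $2T=N-1$ basic queries suffice, and the output is determined by $\mathcal F_N$. Fix $\eta>0$. For a fixed vector $x-s$ and uniformly random balanced signs on $I_N$, Hoeffding's inequality shows that $|w_{N+1}^T(x-s)|>\eta\|x-s\|$ has probability $e^{-\Omega(n)}$. Lemmas 5.5 and 5.3 now give
$$|w_{N+1}^T(x-s)|=o(1)\|x-s\|.$$
By Lemma 5.1, the probability of returning an $\epsilon$-solution tends to zero.

This holds for every sequence of methods, one for each $n$, so the convergence is uniform over methods. By Lemma 5.2, it remains true conditionally on (2.1). For large $n$, averaging over the problems gives the required one. ∎

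The upper bound carries over to semidefinite optimization in standard form, with symmetric $n\times n$ matrices $X,S$. In Definition 2.1, replace $x^Ts$ by $\operatorname{tr}XS$, and the negative entries by the negative eigenvalues. In (2.2), replace $D\Delta x$ by $W\Delta XW$ with $W\succ0$.

**Corollary 6.3.** *Suppose that a semidefinite problem has an optimal pair with zero gap and $X^*+S^*\preceq\zeta I$, for a known $\zeta$. For $0<\epsilon\le1$, an $\epsilon$-solution can be found with fewer than $21/\sqrt\epsilon$ Newton systems.*

*Proof.* In outer iteration $k$, use
$$W=\bigl(S^{k-1}/\sqrt{\mu_{k-1}}\bigr)^{1/2},\qquad Z=W^{1/2}XW^{1/2}-W^{-1/2}SW^{-1/2}.$$
The centering step sets the two scaled matrices equal to $(\sqrt{Z^2+4\mu I}\pm Z)/2$, so that $XS=\mu I$. Three estimates need new arguments.

First, matrix inversion is convex, so $X^k\succeq\mu_k(S^k)^{-1}$. Hence $W^{-2}\preceq X^{k-1}/\sqrt{\mu_{k-1}}$.

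Second, $\operatorname{tr}(X^*WX^*W)\le\operatorname{tr}((X^*)^2W^2)\le\zeta\operatorname{tr}(X^*W^2)$. The same holds for $S^*$ and $W^{-1}$. This gives Lemma 3.1 in the Frobenius norm.

Third, let $Q$ be the positive part of $X^k-\bar X^k-X^{k-1}/8$, and let $\Pi$ project onto its range. Put $\beta=\operatorname{tr}(\Pi X^{k-1})$. Then
$$\|W^{-1/2}\Pi W^{-1/2}\|_F^2\le\operatorname{tr}(\Pi W^{-2})\le\beta/\sqrt{\mu_{k-1}}.$$
Since $\bar X^k-X^k=W^{-1/2}Z_TW^{-1/2}/(2T)$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}Q\le\frac{\|Z_T\|_F}{2T}\Bigl(\frac\beta{\sqrt{\mu_{k-1}}}\Bigr)^{1/2}-\frac\beta8\le\frac{\|Z_T\|_F^2}{4T\zeta}.$$
So $Q$ can replace $q^k$ in the primal inequality of Lemma 4.1(3). The dual inequality follows in the same way with its own $Q$. The rest of the proofs of Lemma 4.1 and Theorem 6.1 is unchanged. ∎

Moderate accuracy can already be useful for exact combinatorial problems.

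**Corollary 6.4.** *In a bipartite graph with $M\ge1$ edges, fewer than $21M^{1/3}$ exact solves of symmetric diagonally dominant systems give a fractional matching whose size is within $12M^{1/3}$ of the maximum.*

*Proof.* Delete isolated vertices and add one slack variable per vertex, so that $n\le3M$. By König's theorem, (2.1) holds with $\zeta=1$. The matrices $AD^{-1}A^T$ are symmetric and diagonally dominant.

Apply Theorem 6.1 with $\epsilon=M^{-2/3}$. The edge values sum to within $2\epsilon n$ of the maximum. Setting the negative entries to zero does not decrease this sum, and overloads the vertices by at most $2\epsilon n$ in total. Removing the overload loses at most $2\epsilon n$ more. The total loss is at most $4\epsilon n\le12M^{1/3}$. ∎

After rounding, at most $12M^{1/3}$ augmenting paths remain. Mądry [15] used about $M^{3/7}$ linear systems, and Kathuria, Liu and Sidford [9] reached the exponent $1/3$ with nonlinear subproblems. Here linear systems alone suffice. This is not a new running time for matching, which is solvable in almost linear time [3].

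## 7. Conclusion

Under the assumption $\|x^*+s^*\|_\infty\le\zeta$ and with the accuracy measure of Definition 2.1, the best dimension-free bound on the number of Newton systems for LO is $\Theta(\epsilon^{-1/2})$. The order is the same for deterministic and randomized black-box methods. It is attained by full feasibility steps, explicit centering steps and the scaling $\sqrt{s/x}$.

Two questions are left open. The first is how small $n$ can be, as a function of $\epsilon$, in the randomized lower bound. The second is whether the upper bound extends to nonsymmetric cones.
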